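# No Hash Family Is Easy to Reason With: Exponential Lower Bounds for Hashing-Based Discrete Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based algorithms for counting and integration give a solver the original model together with random constraints. A long line of work has looked for hash families that keep the statistical guarantees while leaving the solver an easy problem. We show that no such family exists in the standard models of clause-learning and LP-based solvers, if the hash is drawn independently of the model. For every family accurate enough to count, linear or not, there is a formula made of small independent blocks on which proving that a hash cell is empty takes $2^{\Omega(n)}$ steps. The solutions of this formula can be counted exactly in polynomial time. The bound holds for clause learning with an unlimited reasoner for the hash constraints. It also holds for branch-and-bound over any LP relaxation of subexponential size, and for tree-like proofs whose lines have a fixed polynomial size. All results are unconditional.

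## 1. Introduction

Counting the solutions of a formula and computing the partition function of a graphical model are basic tasks of probabilistic inference, and both are intractable in general. Hashing is one of the few approaches that gives guarantees for every input (Stockmeyer, 1983; Gomes et al., 2006; Chakraborty et al., 2013; Ermon et al., 2013b). The model is restricted to a random cell of a hash function, and a SAT or integer programming solver searches that cell. Finding solutions yields lower bounds on the count. Upper bounds come from proving that cells are empty, or contain no heavy configuration.

The running time depends strongly on the hash family. Ermon et al. (2014) posed the resulting design problem: find a family that is statistically sound and also easy for solvers. They weakened pairwise independence to Average Universality and showed that low-density parity constraints achieve it. Later work shortened the constraints to logarithmic length for exponentially large solution sets (Zhao et al., 2016; Asteris & Dimakis, 2016). Other work drew them from LDPC ensembles (Achlioptas & Theodoropoulos, 2017), varied their density (Meel & Akshay, 2020), or replaced parity by other functions (Achim et al., 2016).

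Known negative results leave the design problem open. Some bound the cost of evaluating a hash function (Mansour et al., 1993; Bogdanov & Guo, 2013). Others concern parity constraints specifically. These are hard for resolution (Urquhart, 1987), NP-hard to optimize over for worst-case matrices (Ermon et al., 2013a), hard for LP hierarchies in the case of random LDPC codes (Ghazi & Lee, 2015), and empirically hard when combined with random clauses (Dudek et al., 2017). None of this excludes a better family, or a solver with a dedicated procedure for the hash constraints.

We show that the statistical guarantee itself causes hardness. Our hard instances have at most $2^{\epsilon n}$ solutions and consist of independent blocks of $O(\log n)$ variables, so they are trivial before they are hashed.

- **Clause learning (Theorem 1).** Every family whose cells tend to meet sets of size $2^{(1-\epsilon)n}$ requires refutations of size $2^{\Omega(n)}$. This holds even if every clause implied by the hash constraints is available as an axiom. With blocks of constant size the bound is $2^{n^{1-\epsilon}}$.
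- **Linear programming (Theorem 2).** Suppose the family counts within a factor $2^{cn}$, for a small constant $c$. Then no LP relaxation of subexponential size, even with subexponential branching, gives a useful bound on a cell. As a result, the upper bound computed by WISH is about $2^{(1-\epsilon)n}$ when the partition function is at most $2^{\epsilon n}$.
- **Other inference rules (Theorem 3).** For the same families, tree-like refutations have size $2^{\Omega(n)}$ under any sound rules with two premises, if lines have a fixed polynomial description length.

To our knowledge, these are the first lower bounds on solver cost that apply to all hash families.

The proofs adapt established methods, which we credit where they are used. The new difficulty is that a cell is an arbitrary set. It has no constraint graph, so the usual expansion arguments do not apply. We instead extract from the statistical guarantee a distribution on the cell, or on its partial assignments, whose independent samples are almost always nearly uncorrelated. This turns out to be enough.

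## 2. Preliminaries

Logarithms are in base 2, $H$ is the binary entropy function, and $n$ is large. Constants and $o(1)$ terms never depend on the hash family. We use the inequalities of Hoeffding (1963), including the fact that sampling without replacement does not increase the expectation of a convex function of the sample sum.

A hash function $h:\{0,1\}^n\to\{0,1\}^m$ enters a query only through its cell $R=h^{-1}(0)$. We therefore allow any distribution over subsets $R\subseteq\{0,1\}^n$.

**Definition 1.** A random cell $R$ is *$m$-uniform* if $\Pr[x\in R]\le 2^{-m}$ for every $x$. It is *$(b,\beta)$-hitting* if $\Pr[R\cap S\neq\emptyset]\ge\beta$ for every $S$ with $|S|\ge 2^b$.

Uniformity protects a counting algorithm from overestimating, and hitting protects it from underestimating. Pairwise independent families are $(m+2,3/4)$-hitting by Chebyshev's inequality. The Average Universal families used by SPARSE-WISH are $(m+2,5/9)$-hitting, as a direct consequence of their weak concentration (Ermon et al., 2014).

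### 2.1. Block Formulas

A *block formula* with block size $B$ is a conjunction $F=f_1\wedge\dots\wedge f_k$ of $k=\lfloor n/B\rfloor$ constraints on disjoint sets of $B$ variables. Let $v_F(x)$ be the number of constraints that $x$ violates. The associated graphical model has weights and partition function

$$w_F(x)=2^{-B\,v_F(x)},\qquad Z_F=\sum_x w_F(x).$$

Both $Z_F$ and the number of solutions factor over the blocks. They can be computed with $O(n2^B)$ arithmetic operations.

### 2.2. Solvers

**Definition 2.** A *clausal refutation* of $F$ on $R$ is a resolution derivation of the empty clause. Each initial clause must be implied by a single $f_i$, or be true on all of $R$, or contain all $n$ variables.

Clause-learning solvers produce such refutations when a separate procedure handles the hash constraints and explains its conclusions by clauses (Beame et al., 2004; Robere et al., 2018). That procedure may be Gaussian elimination or anything else, and its running time is not counted. Initial clauses of the third kind let the solver block solutions it has already found, as ApproxMC does.

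We also need a semantic notion, in which a statement is identified with the set of points of $R$ that satisfy it.

**Definition 3.** Let $\mathcal L$ be a family of subsets of $R$, called *lines*. An *$\mathcal L$-refutation* of $F$ is a sequence of lines ending in $\emptyset$. Each line either contains all points of $R$ that satisfy some single $f_i$ (an *axiom*), or contains the intersection of two earlier lines. The refutation is *tree-like* if each entry of the sequence is used at most once as a premise.

For linear programming we use the model of Chan et al. (2016), with branching added.

**Definition 4.** A *relaxation* of $R$ of size $M$ is a polyhedron defined by $M$ inequalities and any number of equations, in any dimension. For each $x\in R$ it has a designated point $\hat x$ whose first $n$ coordinates are $x$. For each $F$ it has an affine objective that equals $v_F(x)$ at every $\hat x$.

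A *branch-and-bound tree* is a decision tree on $x_1,\dots,x_n$. It *proves* $v_F\ge\gamma$ if every leaf either contains no point of $R$, or has LP minimum at least $\gamma$ once its variables are fixed.

The polyhedron may depend arbitrarily on $R$, but not on $F$. The usual relaxations, which combine local marginals with parity polytopes (Ermon et al., 2013a), are covered. Including marginals for all sets of $B=O(\log n)$ variables only tightens them and costs $n^{O(\log n)}$ inequalities, and parity polytopes have compact formulations (Yannakakis, 1991).

## 3. Mixing for Random Constraints

We choose $F$ at random. A random constraint has a scope that is uniform in $[n]^B$, and an independent label that specifies the allowed values of the scope. Let $\mu$ be its law, and write $\mu(a)$ for the product probability of a tuple $a$ of constraints. The *random block formula* consists of $k$ independent constraints, conditioned on all $kB$ scope entries being distinct.

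Fix an integer $\ell\ge2$ with

$$4\ell B\le n,\qquad 4\ell B^2\le n\ln n. \tag{1}$$

Any $j\le2\ell$ constraints of $F$ are distributed as independent constraints conditioned on having distinct entries. That event has probability at least $(1-jB/n)^{jB}\ge e^{-2j^2B^2/n}\ge n^{-j}$. Writing $f_J=(f_i)_{i\in J}$, we obtain

$$\Pr[f_J=a]\le n^{|J|}\mu(a)\qquad\text{for }|J|\le2\ell. \tag{2}$$

Call a random tuple of at most $n$ constraints *dense* if $\Pr[f_J=a]\le n^{4|J|}\mu(a)$ for all $a$ and all $|J|\le\ell$. The following way of restoring density is standard (Göös et al., 2016).

**Lemma 1.** *Given a random tuple, let $K$ be maximal among the index sets of size at most $2\ell$ that have a value $a$ with $\Pr[f_K=a]\ge n^{4|K|}\mu(a)>0$. If $|K|\le\ell$, then conditioned on $f_K=a$ the remaining constraints are dense.*

*Proof.* The empty set qualifies, so $K$ exists. If $J$ violated density after the conditioning, then $K\cup J$ would also qualify. □

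Now let $(\Omega,\nu)$ be a finite probability space, and attach a function $\varphi_f:\Omega\to\mathbb R$ to each constraint $f$. Put $\psi_f=\varphi_f-1$, and write $\varphi_J$ and $\psi_J$ for the products over the constraints $f_i$ with $i\in J$. Define the kernel

$$\kappa(\omega,\omega')=\mathrm E_{f\sim\mu}[\psi_f(\omega)\psi_f(\omega')].$$

**Definition 5.** The functions $\varphi_f$ are *mixing*, with parameters $0<\lambda\le n^{-6}$, $\Gamma\ge1$ and $D$, if:

- $|\varphi_f|\le\Gamma$, $|\psi_f|\le\Gamma$, and $(\Gamma/\lambda)^\ell\le2^{D/2}$;
- $\Pr[|\kappa(\omega,\omega')|>\lambda^2]\le2^{-3D}$ for independent $\omega,\omega'\sim\nu$.

For $g:\Omega\to\mathbb R$, let $\|g\|=\mathrm E_\nu|g|+2^{-D}\max|g|$.

**Lemma 2.** *Suppose the $\varphi_f$ are mixing, $g$ is fixed, and $1\le j\le\ell$. For $j$ independent constraints indexed by $J$,*

$$\Big(\mathrm E\big[(\mathrm E_\nu[g\psi_J])^2\big]\Big)^{1/2}\le\lambda^j\|g\|. \tag{3}$$

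*For any dense tuple,*

$$\sum_{|J|=j}\mathrm E\big|\mathrm E_\nu[g\psi_J]\big|\le n^{-j}\|g\|. \tag{4}$$

*Proof.* By independence, the square of the left side of (3) is $\mathrm E[g(\omega)g(\omega')\kappa(\omega,\omega')^j]$. Splitting according to whether $|\kappa|\le\lambda^2$ bounds this by

$$\lambda^{2j}(\mathrm E_\nu|g|)^2+2^{-3D}\Gamma^{2j}(\max|g|)^2\le\lambda^{2j}\|g\|^2.$$

In (4) there are at most $n^j$ sets $J$. By density and (3), each contributes at most $n^{4j}\lambda^j\|g\|$. □

## 4. Hashing and Clause Learning

Our first theorem needs only a very weak hitting property, and no uniformity.

**Theorem 1.** *For every $\epsilon\in(0,1/2)$ there are $c,C>0$ such that the following holds. Let $R$ be $((1-\epsilon)n,\beta)$-hitting, and let $2C\le B\le\log n$. Then there is a satisfiable block formula $F$, made of cardinality constraints on blocks of size $B$ and having at most $2^{\epsilon n}$ solutions, such that with probability at least $\beta-o(1)$ every clausal refutation of $F$ on $R$ has size at least*

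$$\exp\big(c\,n^{1-C/B}\big).$$

For $B=\lfloor\log n\rfloor$, the formula has a CNF of polynomial size and the bound is $2^{\Omega(n)}$. For constant $B$, it has bounded treewidth. If $R$ is also $m$-uniform with $m\ge2\epsilon n$, then with high probability the cell contains no solution, so a solver has to find such a refutation.

### 4.1. Construction

Choose $\alpha\in(0,1/2)$ with $H(\alpha)=\epsilon/2$, and let $t=\lfloor\alpha B\rfloor$. A random constraint consists of $B$ independent uniform literals and says that at most $t$ of them are false. The random block formula is satisfiable and has at most $2^{\epsilon n/2+B}\le2^{\epsilon n}$ solutions.

We view partial assignments as sets of literals. Let $\Omega$ be the set of partial assignments to exactly $r=\lfloor\epsilon n\rfloor$ variables, and let $\nu$ be uniform. We say that a partial assignment *forces* $f$ if it contains all but at most $t$ of the $B$ entries of $f$. Every extension of it then satisfies $f$.

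Let $p=r/(2n)$. Let $u_i=1/p$ if the $i$-th literal of $f$ belongs to $\omega$, and $u_i=0$ otherwise. Define

$$\varphi_f(\omega)=\sum_{V\subseteq[B],\ |V|\le t}\ \prod_{i\in V}(1-u_i)\prod_{i\notin V}u_i.$$

If more than $t$ of the $u_i$ vanish, then every term vanishes. Hence $\varphi_f(\omega)\ne0$ implies that $\omega$ forces $f$.

Set $C=192/\alpha$ and

$$\eta=\big(n^{-12/B}/8\big)^{1/\alpha},\qquad \zeta=\eta^2\epsilon^3/30,\qquad D=\zeta n,\qquad \ell=\lfloor c_1\zeta^2n/\log n\rfloor,$$

where $c_1$ is a small constant depending on $\epsilon$. Then (1) holds, and $\zeta^8n=\Theta(n^{1-C/B})=\Omega(\sqrt n)$.

For $0<y\le 1$, the number of sets of at most $yn$ literals is at most

$$(2e/y)^{yn}\le2^{3\sqrt y\,n}. \tag{5}$$

In particular, there are at most $2^{D/4}$ partial assignments of size at most $\ell B$.

**Lemma 3.** *These functions $\varphi_f$ are mixing with $\lambda=n^{-6}$ and $\Gamma=(3/p)^B$.*

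*Proof.* We have $|\varphi_f|\le(2/p)^B$ and $\Gamma/\lambda=n^{O(1)}$. So the first condition holds when $c_1$ is small.

For the second condition, substitute $u_i=1+(u_i-1)$ and expand:

$$\varphi_f=\sum_{U\subseteq[B]}P(U)\prod_{i\in U}(u_i-1),\qquad P(U)=\sum_{V\subseteq U,\ |V|\le t}(-1)^{|V|}.$$

Here $P(\emptyset)=1$, $P(U)=0$ for $1\le|U|\le t$, and $|P(U)|\le2^B$ always.

Fix $\omega$ and $\omega'$, and let $u_i'$ refer to $\omega'$. The pairs $(u_i,u_i')$ are independent for different $i$. Each entry has mean 1, and their covariance is $\delta=|\omega\cap\omega'|/(rp)-1$. Therefore

$$\kappa(\omega,\omega')=\sum_{|U|>t}P(U)^2\delta^{|U|}.$$

If $|\delta|\le\eta$, then $|\kappa|\le8^B\eta^{\alpha B}=n^{-12}$.

The moment generating function of $|\omega\cap\omega'|$ is at most that of a binomial variable with parameters $r$ and $p$. Thus

$$\Pr[|\delta|>\eta]\le2e^{-2\eta^2p^2r}\le2e^{-\eta^2\epsilon^3n/9}\le2^{-3D}.\qquad\square$$

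### 4.2. Refutations With a Fixed Set of Lines

For a set $R$, let $A(R)$ be the set of $\omega\in\Omega$ that extend to a point of $R$. The next proposition is the core of the argument. Its pruning step follows the method of approximations (Razborov, 1985; Garg et al., 2018), and its final induction follows Ben-Sasson & Wigderson (2001).

**Proposition 1.** *Fix $R$ with $\nu(A(R))\ge2^{-D/4}$, and fix a family $\mathcal L$ of at most $n^{\ell/2}$ subsets of $R$. The random block formula has an $\mathcal L$-refutation with probability $O(n^{-2})$.*

*Proof.* We may assume $\emptyset\in\mathcal L$. For each $\omega\in A(R)$, choose an extension $x(\omega)\in R$.

*Pruning.* Start with $A=A(R)$. For $L\in\mathcal L$ and a partial assignment $\tau$ of size at most $\ell B$, put

$$A(L,\tau)=\{\omega\in A:\ \omega\supseteq\tau,\ x(\omega)\notin L\}.$$

While one of these sets is nonempty and has measure below $2^{-D}$, delete it from $A$. Each pair $(L,\tau)$ is used at most once. Since $|\mathcal L|\le2^{D/4}$, there are at most $2^{D/2}$ pairs, and the deleted measure is at most $2^{-D/2}$. At the end, $A$ is nonempty and every nonempty $A(L,\tau)$ has measure at least $2^{-D}$. This step does not depend on $F$.

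Say that a tuple of constraints *entails* $L$ if $x(\omega)\in L$ for every $\omega\in A$ that forces all of them. The tuple is *minimal* for $L$ if it entails $L$ and no proper subtuple does.

*Minimal tuples are rare.* We claim that for $1\le j\le\ell$, the minimal $j$-tuples for $L$ have $\mu$-measure at most $n^{-4j}$.

Suppose not. Condition $j$ independent constraints on being minimal for $L$, and let $K$ and $a$ be given by Lemma 1. The conditioning multiplies probabilities by less than $n^{4j}$, so $K\ne[j]$.

By minimality, $a$ does not entail $L$. So some $\omega\in A$ with $x(\omega)\notin L$ forces every constraint in $a$. A subset $\tau\subseteq\omega$ of size at most $\ell B$ already forces them. Let $g$ be the indicator of $A(L,\tau)$. This set is nonempty, so $\mathrm E_\nu g\ge2^{-D}$ and $\|g\|\le2\,\mathrm E_\nu g$.

Given $f_K=a$, the other constraints are dense. Expanding $\varphi=1+\psi$ and applying (4) gives

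$$\mathrm E\Big[\mathrm E_\nu\big[g\,\varphi_{[j]\setminus K}\big]\ \Big|\ f_K=a\Big]\ge\Big(1-2\sum_{i\ge1}n^{-i}\Big)\mathrm E_\nu g>0.$$

Hence some minimal tuple extending $a$ and some $\omega'\in A(L,\tau)$ satisfy $\varphi_{f_i}(\omega')\ne0$ for all $i\notin K$. Then $\omega'$ forces the whole tuple, although $x(\omega')\notin L$. This contradicts entailment and proves the claim.

*Induction.* By the claim and (2), $F$ contains a minimal $j$-tuple for a given $L$ with probability at most $n^j\cdot n^j\cdot n^{-4j}=n^{-2j}$. The empty tuple does not entail $\emptyset$, because $A$ is nonempty. So, except with probability $2n^{-2}+2n^{-\ell}|\mathcal L|=O(n^{-2})$, both of the following hold:

1. No set of at most $\ell$ constraints of $F$ entails $\emptyset$.
2. No line has a minimal tuple in $F$ whose size lies in $(\ell/2,\ell]$.

Every axiom is entailed by one constraint. If two lines are each entailed by at most $\ell/2$ constraints of $F$, then a line containing their intersection is entailed by at most $\ell$. By property 2, it is entailed by at most $\ell/2$. By induction this holds for every derivable line, and property 1 shows that $\emptyset$ is not derivable. □

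*Proof of Theorem 1.* Call $R$ *rich* if $\nu(A(R))\ge1/n$. Each $\omega$ has at least $2^{(1-\epsilon)n}$ extensions in $\{0,1\}^n$, so $\mathrm E[\nu(A(R))]\ge\beta$. Hence $R$ is rich with probability at least $\beta-1/n$. We show that for a fixed rich $R$, the random formula has a short clausal refutation with probability $O(n^{-2})$. Averaging then yields the required $F$.

We remove wide clauses by a random restriction (Beame & Pitassi, 1996). Let $s=\lfloor c_2\zeta^4n\rfloor$. By (5), we can take $c_2$ so small that there are fewer than $n^{\ell/2}-1$ clauses of width at most $s$, and also $(\epsilon/5)^sn^{-3}\ge2^{-D/4}$.

Independently of $F$, draw a uniform element of $A(R)$ and let $\sigma$ be a uniform subset of $s$ of its literals. Relative to a uniform partial assignment of size $s$, the law of $\sigma$ has density

$$\frac{\nu(A(R)\mid\omega\supseteq\sigma)}{\nu(A(R))}\le n.$$

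The same formula shows that $\nu(A(R)\mid\omega\supseteq\sigma)\ge n^{-3}$, except with probability $n^{-2}$. Let $R_\sigma$ be the set of points of $R$ that extend $\sigma$. Since $\nu(\omega\supseteq\sigma)\ge((r-s)/2n)^s\ge(\epsilon/5)^s$, we then have $\nu(A(R_\sigma))\ge2^{-D/4}$.

A fixed non-tautological clause of width more than $s$ has no literal in $\sigma$ with probability at most $n(1-s/2n)^s\le ne^{-s^2/2n}$. Suppose $F$ has a clausal refutation of size at most $e^{s^2/4n}$, and fix one. Except with probability $ne^{-s^2/4n}$, all its clauses of width more than $s$ are true throughout $R_\sigma$.

In that case the refutation is an $\mathcal L$-refutation on $R_\sigma$, where $\mathcal L$ consists of $R_\sigma$ and its subsets defined by clauses of width at most $s$. Neither $R_\sigma$ nor $\mathcal L$ depends on $F$. By Proposition 1, the probability that $F$ has a clausal refutation of size at most $e^{s^2/4n}$ is therefore $O(n^{-2})$. Finally, $s^2/n=\Theta(\zeta^8n)=\Theta(n^{1-C/B})$. □

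Many families are invariant under permuting and negating variables, including those of Ermon et al. (2014). For them, all outcomes of the random formula are equally hard. We may then take $F$ to say that each consecutive block of $B$ variables contains at most $t$ ones.

### 4.3. Encodings With Auxiliary Variables

Hash constraints are often translated into clauses using extra variables. Proposition 1 applies to any such translation.

**Corollary 1.** *In Theorem 1, let $B=\lfloor\log n\rfloor$. Suppose each cell is given as the projection of a CNF with $N\le n^2$ variables and clauses of width $O(\log n)$. Then $F$ can be chosen so that, with probability at least $\beta-o(1)$, every resolution refutation of $F$ together with this CNF has size $\exp(\Omega(n^2/(N\log^2n)))$.*

*Proof.* Fix a rich $R$. For each $x\in R$, fix values of the extra variables that satisfy the encoding. Every clause now defines a subset of $R$, and the clauses of the encoding define $R$ itself. There are at most $(2N+1)^{\ell/6}\le n^{\ell/2}$ clauses of width at most $\ell/6$. By Proposition 1, with probability $1-o(1)$ over $F$, every refutation has width more than $\ell/6=\Omega(n/\log n)$.

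Ben-Sasson & Wigderson (2001) show that if a CNF of width $w_0$ in $N$ variables has a refutation of size $S$, then it has one of width $w_0+O(\sqrt{N\log S})$. The bound follows, and averaging fixes $F$. □

For at most $n$ parity constraints of length $O(\log n)$ in their usual encoding, this gives $\exp(\Omega(n/\log^3n))$.

## 5. Hashing and Linear Programming

For linear programming we use both parts of Definition 1. We still allow the family an exponential approximation factor.

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there is $c>0$ such that the following holds. Let $m\le(1-\epsilon)n$, and let $R$ be $m$-uniform and $(m+cn,\beta)$-hitting. Let each outcome of $R$ come with a relaxation of size at most $2^{cn}$. Then there is a satisfiable block formula $F$ with $B=O(\log n)$ and $Z_F\le2^{\epsilon n}$ such that, with probability at least $\beta-o(1)$, no branch-and-bound tree with at most $2^{cn}$ leaves proves $v_F\ge2^{-cn}$.*

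On such a cell, the solver's upper bound on the largest weight is at least $1-o(1)$. By uniformity and Markov's inequality, the true value is at most $n2^{\epsilon n-m}$ with probability at least $1-1/n$.

Some assumption on accuracy is necessary here. Let $R$ be a Hamming ball of radius $\lfloor n/4\rfloor$ with a random center, in the spirit of Barvinok & Samorodnitsky (2001). This cell is $0.18n$-uniform, and for small $\epsilon$ it is $((1-\epsilon)n,1-o(1))$-hitting by concentration of measure. Yet whenever it misses the solutions of $F$, block marginals and one extra inequality prove $v_F\ge1/B$.

### 5.1. Accurate Cells Are Diffuse

In this section we identify $\{0,1\}^n$ with $\{-1,1\}^n$.

**Lemma 4.** *There is $\theta=\theta(\epsilon)>0$ with the following property. Let $R$ be as in Theorem 2, with $c\le\epsilon/2$. With probability at least $\beta-2/n$, there is a distribution $\nu$ on $R$ such that for all $z\in[-1,1]^n$ and $u>0$,*

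$$\Pr_{x\sim\nu}[\langle z,x\rangle\ge un]\le2n^32^{cn}e^{-\theta^2u^2n/16}. \tag{6}$$

*Proof.* Let $r$ be the least integer with $\binom nr\ge2^{m+cn}$. Then $\binom nr\le n2^{m+cn}$. Since $m+cn\le(1-\epsilon/2)n$, we have $1-2r/n\ge\theta$ for a constant $\theta>0$.

Let $Y$ be the set of points at distance exactly $r$ from some point of $R$. Applying the hitting property to each Hamming sphere of radius $r$ gives $\mathrm E|Y|\ge\beta2^n$. Uniformity gives $\mathrm E|R|\le2^{n-m}$. So with probability at least $\beta-2/n$, we have both $|Y|\ge2^n/n$ and $|R|\le n2^{n-m}$.

For $y\in Y$, choose $x(y)\in R$ at distance $r$ from $y$. Let $\nu$ be the law of $x(y)$ for uniform $y\in Y$. We count the $y$ with $\langle z,x(y)\rangle\ge un$ in two groups.

First, at most $2^ne^{-\theta^2u^2n/8}$ points $y$ of the cube satisfy $\langle z,y\rangle\ge\theta un/2$.

Second, fix $x\in R$ with $\langle z,x\rangle\ge un$, and obtain $y$ by flipping $r$ random coordinates of $x$. The mean of $\langle z,y\rangle$ is at least $\theta un$. Since $r\le n/2$, Hoeffding's inequality shows that $\langle z,y\rangle<\theta un/2$ with probability at most $e^{-\theta^2u^2n/16}$. So the second group has at most $|R|\binom nre^{-\theta^2u^2n/16}$ points.

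Adding the two counts and dividing by $|Y|$ gives (6). □

### 5.2. A Signed Density That Hides Violations

Fix $d\ge1$. Theorem 2 needs only $d=1$, and Section 5.3 uses larger values. Put

$$\lambda=n^{-d-6},\qquad B=\lceil8(d+6)\epsilon^{-1}\log n\rceil,\qquad q=2^{-(1-\epsilon/2)B},\qquad\Gamma=2^B.$$

A random constraint now allows each of the $2^B$ values of its scope independently with probability $q$. Then $\mathrm E[Z_F]\le2^B(2^{\epsilon B/2}+1)^k=2^{\epsilon n/2+o(n)}$, and each block is unsatisfiable with probability at most $\exp(-2^{\epsilon B/2})$. So with probability $1-o(1)$, the formula is satisfiable and $Z_F\le2^{\epsilon n}$.

Let $\eta=2^{\epsilon/4}-1$, $D=\theta^2\eta^2n/100$ and $\ell=\lfloor c_1n/\log n\rfloor$. Choose the constant $c_1$ so small that (1) holds and $(\Gamma/\lambda)^\ell\le2^{D/2}$.

Call a distribution $\nu$ *diffuse* if two independent samples satisfy $\langle x,x'\rangle>\eta n$ with probability at most $2^{-3D}$. For small $c$, (6) implies that $\nu$ is diffuse.

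Let $\varphi_f(x)=1/q$ if $x$ satisfies $f$, and $\varphi_f(x)=0$ otherwise. The values $\varphi_f(x)$ and $\varphi_f(x')$ have mean 1. Given the scope, they are independent unless $x$ and $x'$ agree on it. Hence

$$0\le\kappa(x,x')\le\bar\kappa(x,x'):=\frac1q\Big(\frac{1+\langle x,x'\rangle/n}{2}\Big)^B.$$

If $\langle x,x'\rangle\le\eta n$, then $\bar\kappa\le2^{-\epsilon B/4}\le\lambda^2$. So the $\varphi_f$ are mixing for every diffuse $\nu$. Fix such a $\nu$.

The product $\prod_i(1+\psi_{f_i})$ is supported on the solutions of $F$. We truncate its expansion:

$$\Psi_F=\sum_{J\subseteq[k],\ |J|\le\ell}\psi_J.$$

This is pseudo-calibration (Barak et al., 2019). Its use together with dense decompositions follows Kothari et al. (2017) and Brown-Cohen & Raghavendra (2020), whose lower bounds concern constraint satisfaction over the whole cube.

By (2), the tuple $F$ is dense. So (4) gives

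$$\mathrm E_F\big|\mathrm E_\nu\Psi_F-1\big|\le4/n. \tag{7}$$

If $x$ violates $f_i$, then $\psi_{f_i}(x)=-1$, and the terms for $J$ and $J\cup\{i\}$ cancel. What remains is

$$\Psi_F(x)=\sum_{|J|=\ell,\ i\notin J}\psi_J(x). \tag{8}$$

For each $i$ and $J$ in (8), apply (2) to $J\cup\{i\}$. Then condition on $f_i$ and apply (3), with $g$ the indicator that $f_i$ is violated. This yields

$$\mathrm E_F\big|\mathrm E_\nu[v_F\Psi_F]\big|\le n\cdot n^\ell\cdot n^{\ell+1}\cdot2\lambda^\ell\le n^{-\ell}. \tag{9}$$

Thus $\Psi_F$ has mass about 1 and sees almost no violations. It also behaves almost like a nonnegative function.

**Lemma 5.** *There is a constant $c_3>0$ such that $n^{-\ell}\le2^{-c_3n}$ and, for all functions $\rho(F)$ and $g(x)$ with values in $[0,1]$,*

$$\mathrm E_F\big[\rho(F)\,\mathrm E_\nu[g\Psi_F]\big]\ge-2^{-c_3n}.$$

*Proof.* The expression is linear in $\rho$, so we may assume that $\rho$ is the indicator of a set $\mathcal E$ of formulas. Let $\ell_0$ be the largest integer with $(2\Gamma)^{\ell_0}\le n^{\ell/4}$. Then $\ell_0\le\ell/4$ and $\ell_0=\Theta(n/\log n)$.

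While $\Pr[\mathcal E]>n^{-\ell_0}$, apply Lemma 1 to $F$ conditioned on $\mathcal E$, and remove the piece $\mathcal E\cap\{f_K=a\}$ from $\mathcal E$. By (2), $n^{4|K|}\le n^{|K|+\ell_0}$, so $|K|\le\ell_0$. On each piece, the constraints in $K$ are therefore fixed and the others are dense.

On one piece, write

$$g\Psi_F=\sum_{J\subseteq[k]\setminus K,\ |J|\le\ell}g_{|J|}\,\psi_J,\qquad g_j=g\sum_{J'\subseteq K,\ |J'|\le\ell-j}\psi_{J'}.$$

The functions $g_j$ are fixed on the piece, and $|g_j|\le(2\Gamma)^{|K|}\le n^{\ell/4}$. For $j\le\ell/2$, the inner sum runs over all subsets of $K$, so $g_j=g_0=g\varphi_K\ge0$. By (4), the conditional mean of $\mathrm E_\nu[g\Psi_F]$ on the piece is at least

$$\mathrm E_\nu g_0-\sum_{1\le j\le\ell/2}n^{-j}\big(\mathrm E_\nu g_0+2^{-D}n^{\ell/4}\big)-\sum_{j>\ell/2}2n^{-j}n^{\ell/4}\ \ge\ -5n^{-\ell/4}.$$

Here we used $2^{-D}\le n^{-\ell}$.

The set left at the end has probability at most $n^{-\ell_0}$. By (2) and (3), the $L^2$ norm of $\mathrm E_\nu[g\Psi_F]$ over $F$ is at most $1+\sum_{j\ge1}2n^{3j/2}\lambda^j\le2$. By Cauchy–Schwarz, this set contributes at least $-2n^{-\ell_0/2}$.

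The total is at least $-7n^{-\ell_0/2}=-2^{-\Omega(n)}$. □

**Proposition 2.** *Let $R$ carry a diffuse distribution, and let $\gamma=2^{-c_3n/3}$. Fix nonnegative functions $g_1,\dots,g_M$ on $R$, with $M\le2^{c_3n/3}$. With probability $1-o(1)$, the function $v_F-\gamma$ on $R$ is not a nonnegative combination of the $g_i$.*

*Proof.* Discard any $g_i$ that is identically zero, and scale the others to have maximum 1. Let $\mathcal E$ be the set of $F$ that have a representation $v_F-\gamma=\sum_i\rho_i(F)g_i$ with all $\rho_i(F)\ge0$. Since $v_F\le n$, we have $\rho_i(F)\le n$. Put $\rho_i=0$ outside $\mathcal E$.

Multiply the representation by $\Psi_F$ and by the indicator of $\mathcal E$, and take expectations over $x$ and $F$. By Lemma 5, (7) and (9),

$$-Mn2^{-c_3n}\le n^{-\ell}-\gamma\big(\Pr[\mathcal E]-4/n\big).$$

Hence $\Pr[\mathcal E]\le4/n+2n2^{-c_3n/3}$. □

*Proof of Theorem 2.* Choose a constant $\delta$ with $0<\delta\le\theta^2\eta^2/50$ and $3\sqrt\delta\le c_3/6$. Then take $c$ sufficiently small in terms of $\theta$ and $\delta$. Fix a cell $R$ and a distribution $\nu$ satisfying (6). By Lemma 4 and averaging, it suffices to show that a small tree exists with probability $o(1)$ over $F$.

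Independently of $F$, draw $x_0\sim\nu$, and let $\sigma$ be its restriction to $\lfloor\delta n\rfloor$ random coordinates. Let $R_\sigma$ be the set of points of $R$ that extend $\sigma$. Except with probability $1/n$, we have $\nu(R_\sigma)\ge2^{-\delta n}/n$. In that case $\nu$ conditioned on $R_\sigma$ is diffuse, because by (6) the relevant probability is at most

$$n2^{\delta n}\cdot2n^32^{cn}e^{-\theta^2\eta^2n/16}\le2^{-3D}.$$

Suppose a tree with at most $2^{cn}$ leaves proves $v_F\ge2^{-cn}$, and hence $v_F\ge\gamma$. Fix one such tree. Consider a leaf that fixes more than $\delta n$ variables, and let $z\in\{-1,0,1\}^n$ record their values. By (6), except with probability $2n^32^{cn}e^{-\theta^2\delta^2n/64}$, we have $\langle z,x_0\rangle<\delta n/2$. Then $x_0$ contradicts the leaf in at least $\delta n/4$ coordinates, and $\sigma$ misses all of them with probability at most $(1-\delta/4)^{\lfloor\delta n\rfloor}$. By a union bound, with probability $1-o(1)$ every such leaf is disjoint from $R_\sigma$.

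Let $g_0=1$, and let $g_i(x)\ge0$ be the slack of the $i$-th inequality of the relaxation at $\hat x$. Consider a leaf that meets $R_\sigma$. Its LP is feasible and has minimum at least $\gamma$. By LP duality, $v_F-\gamma$ is a nonnegative combination of the $g_i$ on the points of $R$ in that leaf.

Multiply each of these identities by the indicator of its leaf, and add them. This writes $v_F-\gamma$ on $R_\sigma$ as a nonnegative combination of functions $g_i\mathbf 1_Q$, where $Q$ is a subcube fixing at most $\delta n$ variables. The family of all such functions does not depend on $F$. By (5), it has at most $(2^{cn}+1)2^{3\sqrt\delta\,n}\le2^{c_3n/3}$ members. Proposition 2, applied to $R_\sigma$, completes the proof. □

### 5.3. Inferences That Depend on the Formula

A solver may also derive cuts or parity relations that combine the formula with the hash. The next theorem allows any such inferences in a tree-like proof.

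**Theorem 3.** *For every $\epsilon\in(0,1/2)$ and $d\ge1$ there is $c>0$ such that the following holds. Let $m\le(1-\epsilon)n$, and let $R$ be $m$-uniform and $(m+cn,\beta)$-hitting. Let each outcome of $R$ come with a family $\mathcal L$ of at most $2^{n^d}$ lines. Then there is a satisfiable block formula $F$ with $B=O(\log n)$ and $Z_F\le2^{\epsilon n}$ such that, with probability at least $\beta-o(1)$, every tree-like $\mathcal L$-refutation of $F$ has at least $2^{cn}$ lines.*

With $d=3$, the family $\mathcal L$ can contain all linear inequalities and all disjunctions of parity equations. Larger $d$ covers polynomial inequalities of any fixed degree and circuits of any fixed polynomial size.

Bounding a signed measure leaf by leaf is an idea of de Rezende et al. (2023). Counting arguments against tree-like systems with short lines appear in de Rezende et al. (2026).

*Proof.* By Lemma 4 and averaging, we may fix $R$ with a diffuse $\nu$ and take $F$ at random. Suppose there is a tree-like refutation with $S\le2^{n/2}$ lines.

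We use the balancing argument of Impagliazzo et al. (1994). Given $x\in R$, repeatedly test a line whose subtree holds between one third and two thirds of the remaining axioms. Enter that subtree if $x$ falsifies the line,  and delete it otherwise. After at most $n$ tests, this finds an axiom that $x$ falsifies.

The tests partition $R$ into at most $S$ parts. In each part, all points violate one common constraint $f_i$. Each part is an intersection of at most $n$ lines or complements of lines. So its indicator belongs to a family $\mathcal G$ that does not depend on $F$ and has at most $2^s$ members, where $s=n^{d+2}$. By (8),

$$\mathrm E_\nu\Psi_F\le S\,W,\qquad W=\sum_{|J|=\ell}\ \max_{g\in\mathcal G}\big|\mathrm E_\nu[g\psi_J]\big|. \tag{10}$$

We bound one term of $W$ for independent constraints. Fix the scopes. Let $\xi_{i,y}=1/q$ if $f_i$ allows the value $y$, and $\xi_{i,y}=0$ otherwise. For $\mathbf y=(y_i)_{i\in J}$, let $T_g(\mathbf y)$ be the $\nu$-probability that $g(x)=1$ and that $x$ has value $y_i$ on the $i$-th scope for every $i\in J$. Then

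$$\mathrm E_\nu[g\psi_J]=\sum_{\mathbf y}T_g(\mathbf y)\prod_{i\in J}(\xi_{i,y_i}-1).$$

For each $i$, this is linear in the independent centered variables $\xi_{i,y}-1$. Apply the standard symmetrization inequality to one $i$ at a time. At a total cost of a factor $2^\ell$ in the expected maximum over $g$, this replaces each $\xi_{i,y}-1$ by $\chi_{i,y}\xi_{i,y}$, where the $\chi_{i,y}$ are independent uniform signs.

Given $\xi$, the result is a multilinear polynomial of degree $\ell$ in the signs. Since $0\le T_g\le T_1$, its $L^2$ norm is at most

$$V=\Big(\sum_{\mathbf y}T_1(\mathbf y)^2\prod_{i\in J}\xi_{i,y_i}^2\Big)^{1/2}.$$

By Bonami's inequality (O'Donnell, 2014, Theorem 9.21), its $L^s$ norm is at most $s^{\ell/2}V$. The expected maximum absolute value of $2^s$ such polynomials is therefore at most $2s^{\ell/2}V$. Averaging over $\xi$ and the scopes gives

$$\mathrm E[V^2]=\mathrm E_{x,x'\sim\nu}\big[\bar\kappa(x,x')^\ell\big]\le\lambda^{2\ell}+2^{-3D}\Gamma^\ell\le2\lambda^{2\ell}.$$

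Using (2) and summing over $J$, we obtain

$$\mathrm E_F[W]\le3\big(2n^2\sqrt s\,\lambda\big)^\ell\le3n^{-\ell}.$$

By Markov's inequality and (7), with probability $1-o(1)$ we have $W\le n^{-\ell/2}$ and $\mathrm E_\nu\Psi_F\ge1/2$. Then (10) gives $S\ge n^{\ell/2}/2=2^{\Omega(n)}$. □

## 6. WISH With an Arbitrary Hash Family

We now return to the two algorithms of Ermon et al. (2014). Both draw $T$ independent cells at each level $m$. The counting algorithm stops when most cells at some level contain no solution. SPARSE-WISH returns $M_0+\sum_{m\ge1}M_m2^{m-1}$, where $M_m$ is the median of the largest weights in the cells at level $m$. When the solver is stopped early, its upper bounds replace these weights and give an upper estimate of the partition function.

**Corollary 2.** *Fix $\epsilon\in(0,1/2)$ and $\beta>1/2$. Suppose that the cells at each level $m$ are $m$-uniform and $(m+2,\beta)$-hitting. Let $T=\lceil C'\log n\rceil$ for a sufficiently large constant $C'$. Then there is $c>0$ such that:*

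1. *For some block formula with $B=O(\log n)$ and at most $2^{\epsilon n}$ solutions, the following holds with probability $1-o(1)$. At every level $m\le(1-\epsilon)n-2$, more than half of the cells have no clausal refutation of size at most $2^{cn}$.*
2. *For any relaxations of size at most $2^{cn}$, there is a block formula with $B=O(\log n)$ and $Z_F\le2^{\epsilon n}$ for which the following holds with probability $1-o(1)$. Every upper estimate obtained from branch-and-bound trees with at most $2^{cn}$ leaves is at least $2^{(1-\epsilon)n-3}$.*

*Proof.* For part 1, each cell at these levels is rich with probability at least $\beta-1/n$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ rich cells form a majority at every such level. By the proof of Theorem 1, the expected number of rich cells on which the random formula has a short refutation is $O(nT\cdot n^{-2})=o(1)$. Averaging fixes $F$.

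For part 2, apply Theorem 2 at level $m=\lfloor(1-\epsilon)n\rfloor$. With probability $1-o(1)$, more than half of the solver's upper bounds at this level are at least $2^{-B2^{-cn}}\ge1/2$. This level alone contributes at least $2^{m-2}$ to the estimate. □

The corollary applies to pairwise independent hashing, to the sparse Average Universal families, and to any other family with the same concentration guarantee. It is consistent with the speedups observed for sparse constraints, since our bounds are asymptotic and their constants are small. It shows that no change of hash family can make these speedups hold for all tractable models.

## 7. Conclusion

We showed that every hash family accurate enough for counting turns some trivially countable model into an exponentially hard problem for clause learning, for LP-based branch-and-bound, and for tree-like reasoning with short lines. The proofs use only the statistical guarantee. They make no assumption on the length or form of the hash constraints.

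The results leave three ways forward. The hash can be chosen after inspecting or decomposing the model. An algorithm can give up certifying that cells are empty. Or a solver can use reasoning that our theorems do not cover, such as general cutting planes proofs, semidefinite relaxations, or extended resolution. Whether any hash family is easy for these stronger systems remains open.
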